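# How Bigger Subgroups Can Ruin the Generalisation of Distilled Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-shot policy transfer, an agent learns in a few contexts and is evaluated in others. Weltevrede et al. (2025) bound the test loss of an ensemble of distilled policies when the training contexts form a finite subgroup $B$ of a symmetry group $G$. Their bound is linear in the covering radius $\kappa$ of $B$, which suggests using a bigger subgroup and more data. However, its constant depends on the dataset. We determine the worst-case test error, up to constant factors, for every non-trivial finite subgroup of $G=SO(2)^k$. For infinitely wide ReLU networks, Lipschitz teachers and a fixed number of states per context, it is $\kappa\sqrt{|B|\,\delta\,\kappa^{k-1}}$, where $\delta$ is the least distance between elements of $B$. The rate $\kappa$ is therefore exact for $k\le2$, while for $k\ge3$ no function of $\kappa$ bounds the error. We construct one environment, whose teacher is a single neuron, and an increasing chain of subgroups along which $\kappa\to0$ and the test error diverges for every ensemble size. Even for $G=SO(2)$, correctly labelled extra states from the same contexts can raise the error by an arbitrary factor. The results extend to smoother activations, and early stopping removes the effect from the ensemble mean.

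## 1 Introduction

A reinforcement learning agent is often deployed in situations that were absent from its training. Zero-shot policy transfer (ZSPT; Kirk et al., 2023) models this with disjoint sets of training and testing contexts. Distilling a trained policy into a fresh network can improve its test performance (Lyle et al., 2022). Weltevrede et al. (2025) explain this in the *generalisation through invariance* setting (GTI-ZSPT), where the training contexts exhibit only a subgroup of the symmetries of the task. From their bound they conclude that one should distil an ensemble, and that one should use a bigger subgroup or, failing that, more diverse states from the same contexts.

The second conclusion does not follow from the bound alone. Enlarging the subgroup lowers the discrepancy $\kappa$, but it also changes the dataset, and with it the constant that multiplies $\kappa$. This leaves open whether the constant can be controlled, and whether the error has to vanish with $\kappa$.

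In this paper, we answer both questions for states made of angles, such as the joint angles of a robot, and for $G=SO(2)^k$. These groups are the natural test case, because they are the only compact connected Lie groups that finite subgroups approximate arbitrarily well (Turing, 1938). Our contributions are:

- We prove matching upper and lower bounds on the worst-case test error for every non-trivial finite subgroup (Theorem 1). With a fixed number of states per context, $\kappa$ controls the error if and only if $\dim G\le2$.
- We show that early stopping restores a bound in terms of $\kappa$ in every dimension (Theorem 2).
- We give counter-examples to both forms of the advice: a chain of growing subgroups along which the error diverges (Theorem 3), and extra data from the same contexts that is arbitrarily harmful (Theorem 4). The teacher is optimal and exactly invariant in both.

## 2 Background

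A contextual Markov decision process (CMDP) draws a context at the start of each episode and keeps it fixed. We write $J^\pi$ for the expected $\gamma$-discounted return of a policy $\pi$ in the testing contexts, where $0\le\gamma<1$, and $\pi^*$ for the optimal policy.

### 2.1 Policy distillation

Policies are deterministic and scalar. A student minimises the mean squared difference from $\pi^*$ on a dataset $\mathcal D$ of states. Its *test error* is
$$\mathcal E(\pi)=\mathbb E_{x\sim d^{\pi^*}}|\pi(x)-\pi^*(x)|,$$
where $d^{\pi^*}$ is the discounted visitation distribution of $\pi^*$ in the testing contexts. Suppose the transitions, rewards and student have Lipschitz constants $L_T,L_R,L_\pi$, that $\pi^*$ is Lipschitz, and that $\gamma L_T(1+L_\pi)<1$. Then (Maran et al., 2023)
$$J^{\pi^*}-J^\pi\le\frac{L_R}{(1-\gamma)(1-\gamma L_T(1+L_\pi))}\,\mathcal E(\pi).\tag{1}$$

### 2.2 Symmetry groups

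In a GTI-ZSPT, a group $G$ acts on states through an orthogonal representation $\psi$ and leaves $\pi^*$ invariant. The on-policy states are the $G$-orbits of a *base set* $\bar S$. Those of the training contexts are its orbits under a finite subgroup $B\ne\{e\}$, and these form $\mathcal D$. The covering radius and the separation of $B$ are
$$\kappa=\max_{g\in G}\min_{b\in B}\|\psi(g)-\psi(b)\|_{op},\qquad \delta=\min_{b\ne b'\in B}\|\psi(b)-\psi(b')\|_{op}.$$

### 2.3 Ensembles in the infinite width limit

An infinitely wide network starts as a centred Gaussian process $f_0$ with covariance $\mathcal K$, and it trains according to its neural tangent kernel $\Theta$ (Jacot et al., 2018; Lee et al., 2019). Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, with norm $\|\cdot\|$. Let $I$ denote minimum-norm interpolation on $\mathcal D$. The average of $N$ independent networks trained to convergence is distributed as
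$$\hat\pi_N=\bar\pi+N^{-1/2}Z,\qquad \bar\pi=I\pi^*,\qquad Z=f_0-If_0.\tag{2}$$
We allow $N=\infty$. For networks with Lipschitz parameter derivatives, Theorem 1 of Weltevrede et al. (2025) is (1) with $\mathcal E(\hat\pi_N)$ replaced by $\kappa\bar C_\Theta+\bar C_\Sigma/\sqrt N$, stated with high probability. Both constants depend on $\mathcal D$.

## 3 Related work

The term $\kappa\bar C_\Theta$ originates in Lemma 6.2 of Gerken and Kessel (2024). Full augmentation is equivalent to averaging the kernel over the group (Li et al., 2019), and exact invariance improves the rates of regularised kernel regression (Tahmasebi and Jegelka, 2023). Recent analyses of partial augmentation treat projection estimators (Tahmasebi et al., 2026) and polynomial least squares (Klintebäck et al., 2026). Their guarantees improve as group elements are added. Weltevrede et al. (2026) give a counter-example in the GTI-ZSPT, using value targets that violate the symmetry. Our targets satisfy it exactly.

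Closest in spirit, Raghunathan et al. (2020) show that correctly labelled extra data can hurt a minimum-norm interpolant, with an example for cubic splines. They do not study subgroups or rates in $\kappa$. The lower bound of Rakhlin and Zhai (2019) for kernel interpolation relies on label noise. For noiseless targets outside $\mathcal H$, the usual error estimates need well-separated data (Narcowich et al., 2006; see also Ehring et al., 2025), whereas our upper bound allows arbitrary base sets. Early stopping is a known way to learn Lipschitz targets with wide networks (Kuzborskij and Szepesvári, 2022).

## 4 Generalisation under rotational symmetry

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Fix integers $k,q,r\ge1$ and put $d=k+q$. A state $x=(\alpha,u)\in\mathbb T^k\times\mathbb T^q$ consists of an *orientation* $\alpha$ and a *pose* $u$. The network receives the usual encoding of angles, together with a bias input:
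$$z(x)=(2d)^{-1/2}\big(\sqrt d,\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d\big).$$
The group $G=SO(2)^k=\mathbb T^k$ translates $\alpha$, and so acts orthogonally on $z$.

Each student has one hidden layer with activation $\max(\cdot,0)^r$. Both layers are trained, in the NTK parametrisation, from standard Gaussian weights. The case $r=1$ is ReLU. For $r\ge2$ the parameter derivatives are Lipschitz, as Weltevrede et al. (2025) assume. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k,q,r$.

**Definition 1 (Angular GTI-ZSPT).** *A teacher $\pi^*(\alpha,u)=h(u)$ is admissible if the partial derivatives of $h$ of orders $0,\dots,r-1$ are bounded by $1$ and $1$-Lipschitz. An angular GTI-ZSPT is given by an admissible teacher and a discrete distribution $\mu$ whose atoms form the base set $\bar S$. In context $g\in G$, an episode starts at $g+\bar x$ with $\bar x\sim\mu$ and stays there. Action $a$ earns reward $-|a-h(u)|$. The training contexts are $B$, and the testing context is uniform on $G\setminus B$.*

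In these environments $J^{\pi^*}-J^\pi=\mathcal E(\pi)/(1-\gamma)$, so the test error determines the lost return. All our lower bounds use the *one-neuron teacher*
$$h(u)=c_r\max(\sin u_1,0)^r,$$
where $c_r>0$ is small enough to make it admissible.

**Definition 2.** *The imbalance of $B$ is $\rho=|B|\,\delta\,\kappa^{k-1}$.*

**Example.** Let $B=C_{m_1}\times\dots\times C_{m_k}$ with $m_1\le\dots\le m_k$. Then $\kappa\asymp1/m_1$, $\delta\asymp1/m_k$ and $\rho\asymp\prod_{i=2}^{k-1}(m_i/m_1)$. For any subgroup $\rho\gtrsim1$, and $\rho\asymp1$ if $k\le2$ (Appendix A.1).

### 4.1 Bounding the performance from both sides

Let $\mathcal W_n(B,N)$ be the supremum of $\mathbb E\,\mathcal E(\hat\pi_N)$ over all angular GTI-ZSPTs with $|\bar S|\le n$. The expectation is over the initialisation.

**Theorem 1.** *For every non-trivial finite subgroup $B\le SO(2)^k$, every $n\ge r+k+1$ and every ensemble size $N$,*
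$$\kappa^r\sqrt\rho\;\lesssim\;\mathcal W_n(B,N)\;\lesssim\;\kappa^r\sqrt{n\rho}+\frac{\kappa^{r-1/2}}{\sqrt N}.$$
*The lower bound is attained with the one-neuron teacher and $r+k+1$ base states. The upper bound holds for $\mathbb E|\hat\pi_N(x)-\pi^*(x)|$ at every $x\in G+\bar S$, so it does not depend on the dynamics.*

*Proof sketch.* For the upper bound, we build a $B$-invariant interpolant of squared norm $O(n|B|\delta)$. A $B$-invariant function of unit norm varies by $O(\kappa^{r+(k-1)/2})$ along a $G$-orbit.

For the lower bound, we line up base states across the kink of the neuron, and we rotate the last one slightly. The student can fit the label of that state with a local bump at each of its $|B|$ copies, or by depending on the orientation. A bigger subgroup makes the bumps more expensive, so the student chooses a steep dependence on the orientation. The full proof is in Appendix B. ∎

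Theorem 1 has three consequences for fixed $n$:

1. For $k\le2$, the worst-case error of the infinite ensemble is of order $\kappa^r$. The linear rate is optimal for ReLU, and its constant does not depend on where the states lie.
2. For $k\ge3$, no function of $\kappa$ and $N$ bounds the error. The groups $C_l\times C_m\times C_m$ with $m\ge l$ all have the same $\kappa$, while their worst-case error is at least of order $l^{-r}\sqrt{m/l}$. For ReLU, five states per context suffice.
3. The loss comes from the ensemble mean, so more members do not remove it.

### 4.2 Stopping early

Let $\bar\pi_t$ be the ensemble mean after gradient flow for time $t$ on half the mean squared error.

**Theorem 2.** *Let the teacher be admissible, $|\bar S|\le n$ and $T=n\kappa^{-(2r+k-1)}$. For every non-trivial finite subgroup $B$,*
$$\sup_{x\in G+\bar S}|\bar\pi_T(x)-\pi^*(x)|\lesssim\kappa^r\sqrt n.$$

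*Proof sketch.* We compare the flow with a function that fits the data only down to scale $\kappa$. See Appendix C.1. ∎

The factor $\sqrt\rho$ is therefore a cost of training to convergence.

## 5 Counter-examples

### 5.1 A growing chain of subgroups

The hard environment in Theorem 1 depends on $B$. In the next result the environment is fixed, and only the set of training contexts grows. Its base set is countable, and the student is the limit of the students on finite parts of the dataset (Appendix A.3).

**Theorem 3.** *Let $k=3$ and $q=1$. There is an angular GTI-ZSPT with the one-neuron teacher, and a chain of finite subgroups $A_1<B_1<A_2<B_2<\cdots$ along which $\kappa\to0$, such that for all large $t$ and every $N$,*
$$\mathbb E\,\mathcal E(\hat\pi_N)\lesssim\kappa^r+\frac{\kappa^{r-1/2}}{\sqrt N}\quad\text{when training on }A_t,$$
$$\mathbb E\,\mathcal E(\hat\pi_N)\gtrsim\frac1\kappa\quad\text{when training on }B_t.$$

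*Proof sketch.* We place one copy of the lower bound construction at each of a rapidly decreasing sequence of scales. The subgroup $B_t$ makes the $t$-th copy harmful, and $A_t$ makes none harmful. See Appendix C.2. ∎

As contexts are added, the student thus alternates between nearly optimal and arbitrarily bad returns, although it is optimal in every training context.

### 5.2 More data from the same contexts

Weltevrede et al. (2025) also enlarge the dataset by starting the teacher from other poses in the same contexts. We do this by varying the angles $u_2,\dots,u_q$, which the teacher ignores. Let $\mathcal D_m$ be obtained from $\mathcal D$ by shifting these angles by all multiples of $2\pi/m$.

**Theorem 4.** *Let $G=SO(2)$, $B=C_l$, $q\ge3$ and $m\ge l\ge2$. There is an angular GTI-ZSPT with the one-neuron teacher and $r+q+1$ base states with the following two properties, for every $N$.*

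1. *Distilling on the on-policy dataset $\mathcal D$ gives $\mathbb E\,\mathcal E(\hat\pi_N)\lesssim\kappa^r+\kappa^{r-1/2}/\sqrt N$.*
2. *Distilling on $\mathcal D_{m'}\supset\mathcal D$, for any positive multiple $m'$ of $m$, gives $\mathbb E\,\mathcal E(\hat\pi_N)\gtrsim\kappa^r(m/l)^{(q-2)/2}$.*

*Proof sketch.* To the network, the ignored angles look like further group directions that are sampled in an imbalanced way. See Appendix C.3. ∎

The dataset $\mathcal D_m$ has $n\asymp m^{q-1}$ states per context, so for fixed $l$ the error is at least of order $n^{1/2-1/(2q-2)}$. Hence no exponent below $1/2$ can replace that of $n$ in the pointwise bound of Theorem 1 for all $q$.

### 5.3 Other architectures

For $r\ge2$, Theorem 1 asks more of the teacher than Lipschitz continuity. Some such condition is necessary for every smooth fully connected architecture.

**Proposition 1.** *Let $k=q=1$ and $B=C_l$. Let $\Theta(x,y)$ be any strictly positive definite function of $z(x)\cdot z(y)$ whose feature map is Lipschitz. With the teacher $\max(\sin u,0)$, the supremum of $\mathcal E(\bar\pi)$ over uniformly weighted base sets of three states is infinite.*

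*Proof.* See Appendix C.4. ∎

## 6 Discussion and limitations

Our results do not contradict the inequality of Weltevrede et al. (2025). They show how large its constant can be forced to become. For $r\ge2$ and $\gamma=0$, the environments in Theorem 1 satisfy all of its hypotheses. For $\gamma>0$, the hypothesis $\gamma L_T(1+L_\pi)<1$ restricts the trained student. An $L_\pi$-Lipschitz interpolant has test error $O(L_\pi\kappa)$, so our examples then show that enlarging the subgroup can destroy this hypothesis.

The lower bounds are worst-case statements about infinitely wide networks, and they use closely spaced states near a kink of the teacher. We have not run experiments, and we do not claim that typical datasets behave this way. The countable base set in Theorem 3 is necessary: a fixed finite one has a smooth $G$-invariant interpolant, so Lemma 4 makes its error vanish with $\kappa$. We do not determine the exact dependence on $n$ for fixed $q$, or the exact size of the $N^{-1/2}$ term. Theorem 2 concerns only the ensemble mean.

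## 7 Conclusion

We determined the order of the worst-case test error of a distilled ensemble mean for every non-trivial finite subgroup of $SO(2)^k$. With one or two rotational symmetries and a fixed number of states per context, the covering radius alone determines it. With three or more, or with additional data along irrelevant directions, correctly labelled states can make a converged ensemble arbitrarily worse. Keeping the subgroup balanced or stopping early removes the dependence on the imbalance.

## A Extended background

Integrals over tori use normalised Haar measure. We write frequencies as $\zeta=(\xi,\omega)\in\mathbb Z^k\times\mathbb Z^q$, put $\langle\zeta\rangle=1+|\zeta|$, and set
$$\sigma=r+\frac{k-1}2,\qquad s=\sigma+\frac q2=r+\frac{d-1}2.$$
Note that $2\sigma>k$.

### A.1 Subgroups as lattices

Let $\Lambda=\{\xi\in\mathbb Z^k:\xi\cdot b\in2\pi\mathbb Z\text{ for all }b\in B\}$. This lattice has determinant $|B|$ and is dual to $L=(B+2\pi\mathbb Z^k)/2\pi$. Let $1\le\lambda_1\le\dots\le\lambda_k$ be its successive minima. We use three classical facts.

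- **Minkowski's second theorem.** $\lambda_1\cdots\lambda_k\asymp|B|$.
- **Transference** (Banaszczyk, 1993). The covering radius of $L$ is $\asymp1/\lambda_1$, and its shortest non-zero vector has length $\asymp1/\lambda_k$.
- **Counting** (Henk, 2002). $\#\{\xi\in\Lambda:|\xi|\le R\}\lesssim\Pi(R):=\prod_{i=1}^k(1+R/\lambda_i)$.

The distance $\|\psi(g)-\psi(g')\|_{op}=\max_a|e^{ig_a}-e^{ig'_a}|$ is comparable to the flat distance on $\mathbb T^k$. With $V=\lambda_1\cdots\lambda_{k-1}$, where $V=1$ for $k=1$, we obtain
$$\kappa\asymp\lambda_1^{-1},\qquad|B|\delta\asymp V,\qquad\rho\asymp\prod_{i=2}^{k-1}\frac{\lambda_i}{\lambda_1},\qquad\kappa^r\sqrt\rho\asymp\lambda_1^{-\sigma}\sqrt V.\tag{3}$$

### A.2 The tangent kernel

The next lemma is the torus version of known results on the sphere (Bach, 2017; Bietti and Bach, 2021).

**Lemma 1.** *We have $\Theta(x,y)=\sum_\zeta\hat\Theta(\zeta)e^{i\zeta\cdot(x-y)}$, where $\hat\Theta(\zeta)\asymp\langle\zeta\rangle^{-2s}$ and $\hat\Theta$ is even in each coordinate. Moreover, $\Theta-\mathcal K$ is positive semidefinite.*

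*Proof.* Put $\tau=z(x)\cdot z(y)=\frac12+\frac1{2d}\sum_a\cos(x_a-y_a)$. Let $\phi_r(\tau)=\mathbb E[X_+^rY_+^r]$ for standard Gaussians $X,Y$ with correlation $\tau$. Then
$$\mathcal K=\phi_r,\qquad\Theta=\phi_r+\tau\phi_r',\qquad\phi_r'=r^2\phi_{r-1},\qquad\phi_0=\tfrac14+\tfrac1{2\pi}\arcsin\tau.$$
The Hermite expansion gives $\phi_r=\sum_pb_p\tau^p$ with $b_p\ge0$. Integrating the arcsine series $r$ times shows, for $p>r$, that $b_p\asymp p^{-r-3/2}$ if $p-r$ is odd and $b_p=0$ otherwise.

As a function of $x-y$, $\tau$ is the characteristic function of one step of the lazy simple random walk $(S_p)$ on $\mathbb Z^d$. Therefore
$$\hat\Theta(\zeta)=\sum_p(1+p)b_p\,\mathbb P(S_p=\zeta)\ \ge\ \sum_pb_p\,\mathbb P(S_p=\zeta)=\hat{\mathcal K}(\zeta).$$
This proves the evenness and the last claim. For $p\ge1$ we have $\mathbb P(S_p=\zeta)\lesssim p^{-d/2}e^{-c|\zeta|^2/p}$, and $\mathbb P(S_p=\zeta)\gtrsim p^{-d/2}$ when $p\ge C|\zeta|^2$ (Hebisch and Saloff-Coste, 1993). Summing over $p$ gives $\hat\Theta(\zeta)\asymp\langle\zeta\rangle^{-(2r+d-1)}$. ∎

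Thus $\|f\|^2\asymp\sum_\zeta\langle\zeta\rangle^{2s}|\hat f(\zeta)|^2$, and
$$A(\xi):=\sum_\omega\hat\Theta(\xi,\omega)\asymp\langle\xi\rangle^{-2\sigma}.\tag{4}$$
The $B$-invariant functions form a closed subspace $\mathcal H_B\subset\mathcal H$. Its reproducing kernel $\Theta_B$ is the Fourier series of $\Theta$ restricted to $\xi\in\Lambda$. Translations are isometries of $\mathcal H$ and the minimum-norm interpolant is unique, so $\bar\pi\in\mathcal H_B$. It is therefore the minimum-norm interpolant of the base set in $\mathcal H_B$.

### A.3 Finite ensembles and countable datasets

**Lemma 2.** *For every $N$, $\mathbb E\,\mathcal E(\hat\pi_N)\ge\mathcal E(\bar\pi)$. Moreover,*
$$\operatorname{Var}Z(x)\le\sup\{f(x)^2:\|f\|\le1,\ f|_{\mathcal D}=0\}.$$

*Proof.* The first claim is Jensen's inequality. The variable $Z(x)$ is the functional $f\mapsto(f-If)(x)$ applied to $f_0$. Since $\Theta-\mathcal K$ is positive semidefinite, its variance is at most the squared norm of this functional on $\mathcal H$. Finally, $f\mapsto f-If$ is the orthogonal projection onto the functions that vanish on $\mathcal D$. ∎

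Suppose that $\mathcal D$ is countable and that some element of $\mathcal H$ fits its labels. Along any increasing sequence of finite sets exhausting $\mathcal D$, the projections $I$ converge strongly. Hence $\bar\pi$ converges in $\mathcal H$ to the minimum-norm interpolant on $\mathcal D$. By the comparison used in Lemma 2, $Z(x)$ converges in mean square, with variance bounded uniformly in $x$. These limits define (2) for $\mathcal D$, and Lemma 2 continues to hold.

## B Proof of Theorem 1

### B.1 The upper bound

Fix the integer $p_0=\lfloor s\rfloor+1$.

**Lemma 3.** *Let $\ell_i=2^{-i}\ell_0$ with $\ell_0\lesssim1$. Suppose that finitely many smooth functions $f_i$ have supports of volume at most $v_i$, and that $|\nabla^pf_i|\lesssim a_i\ell_i^{-p}$ for $0\le p\le p_0$. Then $\|\sum_if_i\|^2\lesssim\sum_ia_i^2v_i\ell_i^{-2s}$.*

*Proof.* Let $W_i(\zeta)=\ell_i^{-2s}(1+\ell_i\langle\zeta\rangle)^{2p_0}$. By Parseval's identity, $\sum_\zeta W_i|\hat f_i|^2\lesssim a_i^2v_i\ell_i^{-2s}$. Since $0<s<p_0$, summing two geometric series gives $\sum_iW_i(\zeta)^{-1}\lesssim\langle\zeta\rangle^{-2s}$. By Cauchy–Schwarz, $\langle\zeta\rangle^{2s}|\sum_i\hat f_i|^2\lesssim\sum_iW_i|\hat f_i|^2$. Now sum over $\zeta$. ∎

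Next, we bound the variation of a function along one $G$-orbit.

**Lemma 4.** *Let $f\in\mathcal H$, fix a pose $u$, and put $g=f(\cdot,u)$. Then*
$$\sum_\xi\langle\xi\rangle^{2\sigma}|\hat g(\xi)|^2\lesssim\|f\|^2.\tag{5}$$
*If $f\in\mathcal H_B$, then $\max g-\min g\lesssim\kappa^\sigma\|f\|$. If $g$ vanishes on a coset of $B$, then $\max|g|\lesssim\kappa^{r-1/2}\|f\|$.*

*Proof.* Cauchy–Schwarz gives $|\hat g(\xi)|^2\le A(\xi)\sum_\omega|\hat f(\xi,\omega)|^2/\hat\Theta(\xi,\omega)$. With (4), this proves (5).

If $f\in\mathcal H_B$, then $\hat g$ is supported on $\Lambda$. This set is $\lambda_1$-separated and $2\sigma>k$, so $\sum_{\xi\in\Lambda\setminus0}|\xi|^{-2\sigma}\lesssim\lambda_1^{-2\sigma}$. Hence $\sum_{\xi\ne0}|\hat g(\xi)|\lesssim\lambda_1^{-\sigma}\|f\|$.

If $g$ vanishes on $\alpha_0+B$, then the numbers $\hat g(\xi)e^{i\xi\cdot\alpha_0}$ sum to zero over each coset of $\Lambda$ in $\mathbb Z^k$. Each coset contains at most one $\xi$ with $|\xi|<\lambda_1/2$. Therefore
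$$\sum_\xi|\hat g(\xi)|\le2\sum_{|\xi|\ge\lambda_1/2}|\hat g(\xi)|\lesssim\lambda_1^{k/2-\sigma}\|f\|,$$
and $\sigma-k/2=r-1/2$. ∎

We now construct interpolants of small norm. The construction follows Whitney (1934), and the counting step is a standard property of nets (Har-Peled and Mendel, 2006).

**Lemma 5.** *Let the teacher be admissible and $|\bar S|\le n$. There are $F,\tilde F\in\mathcal H_B$ such that*

1. *$F=\pi^*$ on $\mathcal D$ and $\|F\|^2\lesssim nV$;*
2. *$|\tilde F-\pi^*|\lesssim\kappa^r$ on $\mathcal D$ and $\|\tilde F\|^2\lesssim n\kappa^{1-k}$.*

*Proof.* We work in the flat torus $\mathbb T^d/B$, where $\mathcal D$ has at most $n$ points. A ball of radius $O(\ell)$ there is a $1$-Lipschitz image of a Euclidean ball, so any $\ell$-separated subset of it has $O(1)$ points. Put $\ell_i=2^{-i}\cdot2\pi\sqrt d$. Choose nested maximal $\ell_i$-separated subsets $Y_0\subset Y_1\subset\cdots$ of the data. The set $Y_0$ is a single point $y_0$.

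*Partitions of unity.* Mollifying the indicator of a ball gives a cutoff $\chi_{y,\ell}$ with values in $[0,1]$. It equals $1$ within distance $\ell$ of $y$, vanishes beyond distance $2\ell$, and satisfies $|\nabla^p\chi_{y,\ell}|\lesssim\ell^{-p}$ for $p\le p_0$. Order $Y_i$, and for $y\in Y_i$ set
$$\varphi_{i,y}=\chi_{y,\ell_i}\prod_{y'\in Y_i,\ y'<y}(1-\chi_{y',\ell_i}).$$
These functions sum to $1$ on the data. The cutoffs have bounded overlap, so $|\nabla^p\varphi_{i,y}|\lesssim\ell_i^{-p}$.

*Telescoping.* Let $u_y$ be the pose of $y$. Let $P_y(u)$ be the Taylor polynomial of $h$ of degree $r-1$ at $u_y$, multiplied by a fixed smooth cutoff around $u_y$. Its derivatives up to order $p_0$ are $O(1)$, and $|\nabla^p(h-P_y)(u)|\lesssim|u-u_y|^{r-p}$ for $p<r$. Define
$$f_i=\sum_{y\in Y_i,\ y'\in Y_{i+1}}\varphi_{i,y}\,\varphi_{i+1,y'}\,(P_{y'}-P_y),\qquad F_J=P_{y_0}+\sum_{i<J}f_i.$$
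On the data, the sum telescopes to $F_J=\sum_{y\in Y_J}\varphi_{J,y}P_y$. This is within $O(\ell_J^r)$ of $\pi^*$, and equal to it for large $J$.

On the support of a term of $f_i$, the pose is within $2\ell_i$ of both $u_y$ and $u_{y'}$. Thus $|\nabla^p(P_{y'}-P_y)|\lesssim\ell_i^{r-p}$ there. For $p<r$ this is Taylor's theorem, and for $r\le p\le p_0$ it holds because $\ell_i\lesssim1$. By bounded overlap, $|\nabla^pf_i|\lesssim\ell_i^{r-p}$.

*Counting.* Let $n_i$ be the number of non-zero terms of $f_i$. Each has $y\ne y'$ and $\operatorname{dist}(y,y')\le3\ell_i$. Charge it to whichever of $y,y'$ entered the nets later, breaking ties arbitrarily, and let $i'\le i+1$ be the level at which that point entered. Both points lie in $Y_{i'}$, so $\ell_{i'}\le3\ell_i$. Hence $|i-i'|\le1$, and the other point lies in $Y_{i'}$ within distance $6\ell_{i'}$. Each point is thus charged $O(1)$ times, and $\sum_in_i\lesssim n$.

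*Norms.* Let $v(\ell)$ be the volume of the $\ell$-neighbourhood of a $B$-orbit in $\mathbb T^d$. Since $2r-2s=1-d$, Lemma 3 gives
$$\|F_J\|^2\lesssim1+\sum_{i<J}n_i\,v(\ell_i)\,\ell_i^{1-d}.$$
Clearly $v(\ell)\lesssim\ell^q$. Taking the first $J$ with $\ell_J\le\kappa$ proves the second claim.

For the first claim, it suffices to show $v(\ell)\ell^{1-d}\lesssim V$. This is clear for $\ell\ge1$. For $\ell<1$, let $b$ be a shortest non-zero element of $B$, so that $|b|\asymp\delta$. The multiples $ab$ with $0\le a\le\ell/|b|$ are distinct. A point within $\ell$ of an orbit is therefore within $2\ell$ of at least $\ell/|b|$ of its points. Integrating this count gives $v(\ell)\,\ell/|b|\lesssim|B|\ell^d$, and (3) completes the proof. ∎

**Proof of the upper bound.** By minimality, $\|\bar\pi\|\le\|F\|\lesssim\sqrt{nV}$. On the $G$-orbit of a base state, $\pi^*$ is constant and agrees with $\bar\pi$ at that state. Lemma 4 and (3) give $|\bar\pi-\pi^*|\lesssim\kappa^\sigma\sqrt{nV}\asymp\kappa^r\sqrt{n\rho}$ on this orbit. Lemmas 2 and 4 give $\mathbb E|Z(x)|\lesssim\kappa^{r-1/2}$ there. Now apply (2). ∎

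### B.2 The lower bound

Put $j=r+k$, so that $j>\sigma$. Put $M=\lambda_{k-1}$ if $k\ge2$, and $M=\lambda_1$ if $k=1$. For $0<\varepsilon\le1/j$ and $\eta\in\mathbb R^k$, the *hook* $Q(\varepsilon,\eta)$ is the set of $j+1$ states
$$x_0=(\eta,\ \varepsilon e_1),\qquad x_a=(0,\ (1-a)\varepsilon e_1)\quad(1\le a\le j).$$
We call $x_0$ the *tip* and the other states the *shaft*. The one-neuron teacher labels the shaft with $0$ and the tip with $y=c_r\sin^r\varepsilon\asymp\varepsilon^r$.

The first lemma says that an invariant function that vanishes on the shaft is small at the unrotated tip.

**Lemma 6.** *If $\varepsilon\le1/M$ and $f\in\mathcal H_B$ vanishes on the shaft, then $|f(0,\varepsilon e_1)|\lesssim M^{-r}V^{-1/2}\|f\|$. Moreover,*
$$\sum_{\xi\in\Lambda,\ |\xi|>M}|\xi|^{-2\sigma}\lesssim M^{-2r}/V.\tag{6}$$

*Proof.* We have $f(0,\varepsilon e_1)=\sum_{a=0}^j(-1)^a\binom jaf(0,(1-a)\varepsilon e_1)$. As a functional on $\mathcal H_B$, this finite difference has squared norm
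$$\sum_{\xi\in\Lambda,\ \omega}\hat\Theta(\xi,\omega)\,|1-e^{i\varepsilon\omega_1}|^{2j}\lesssim\sum_{R=1,2,4,\dots}R^{-2\sigma}\,\Pi(R)\min(1,R/M)^{2j}.$$
Here we used that the shell $R\le\langle\zeta\rangle<2R$ contains $O(R^q\Pi(R))$ of these frequencies. The right side also bounds the sum in (6), up to a constant.

Now $\Pi(R)\le\Pi(M)$ for $R\le M$, and $\Pi(R)\le(R/M)^k\Pi(M)$ for $R\ge M$. Since $2j>2\sigma>k$, the right side is $O(M^{-2\sigma}\Pi(M))$. Finally, $\Pi(M)\le2^kM^{k-1}/V$. ∎

Let $\xi^*$ be a shortest non-zero vector of $\Lambda$. We choose
$$\varepsilon=\frac1{jM},\qquad\eta=M^{-r}V^{-1/2}\lambda_1^{\sigma-1}\,\frac{\xi^*}{\lambda_1}.\tag{7}$$
Then $\xi^*\cdot\eta=(\lambda_1/M)^r(\lambda_1^{k-1}/V)^{1/2}\in(0,1]$.

**Lemma 7.** *With the parameters (7), every $f\in\mathcal H_B$ that fits the labels of the hook satisfies $\|f\|^2\gtrsim V$.*

*Proof.* By (5) and Cauchy–Schwarz,
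$$|f(x_0)-f(0,\varepsilon e_1)|^2\lesssim\|f\|^2\sum_{\xi\in\Lambda\setminus0}\min(1,|\eta||\xi|)^2\,|\xi|^{-2\sigma}.$$
By (6), the terms with $|\xi|>M$ sum to $O(M^{-2r}/V)$. For $\lambda_1\le R\le2M$ we have $\Pi(R)\lesssim(R/\lambda_1)^{k-2}$. Indeed, for $k\ge2$ the last two factors of $\Pi(R)$ are at most $3$, and for $k=1$ we have $R\asymp\lambda_1$. The remaining terms therefore sum to at most a constant times
$$|\eta|^2\sum_{R=\lambda_1,2\lambda_1,4\lambda_1,\dots}R^{2-2\sigma}(R/\lambda_1)^{k-2}\lesssim|\eta|^2\lambda_1^{2-2\sigma}=M^{-2r}/V.$$
The series converges because the exponent of $R$ is $1-2r<0$. Together with Lemma 6, this gives $M^{-r}\asymp y=f(x_0)\lesssim M^{-r}V^{-1/2}\|f\|$. ∎

It remains to show that this large norm produces a large test error.

**Proof of the lower bound.** Let $\mu$ be uniform on the hook (7), and write $\bar\pi=\sum_{a=0}^jw_a\Theta_B(\cdot,x_a)$. Only the tip has a non-zero label, so
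$$\|\bar\pi\|^2=\sum_aw_a\bar\pi(x_a)=w_0y.$$
By Lemma 7, $w_0\gtrsim VM^r$.

The shaft has orientation $0$, so for $a\ge1$ the function $\Theta_B((\alpha,u),x_a)$ is even in $\alpha$. For the tip,
$$\Theta_B((\alpha,\varepsilon e_1),x_0)=\sum_{\xi\in\Lambda}A(\xi)\cos(\xi\cdot(\alpha-\eta)).$$
Testing against the odd function $\sin(\xi^*\cdot\alpha)$ therefore isolates the tip:
$$\int|\bar\pi(\alpha,\varepsilon e_1)-y|\,d\alpha\ \ge\ \int\bar\pi(\alpha,\varepsilon e_1)\sin(\xi^*\cdot\alpha)\,d\alpha\ =\ w_0\,A(\xi^*)\sin(\xi^*\cdot\eta).\tag{8}$$
By (4) and (7), the right side is at least a constant times
$$VM^r\cdot\lambda_1^{-2\sigma}\cdot M^{-r}V^{-1/2}\lambda_1^{\sigma}=\lambda_1^{-\sigma}\sqrt V\asymp\kappa^r\sqrt\rho.$$
The orbit of the tip has test probability $1/(j+1)$, so $\mathcal E(\bar\pi)\gtrsim\kappa^r\sqrt\rho$. Lemma 2 extends this to every $N$. ∎

## C Proofs of the remaining results

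### C.1 Proof of Theorem 2

Let $\langle\cdot,\cdot\rangle_{\mathcal D}$ be the mean of the product over $\mathcal D$. The flow starts at $\bar\pi_0=0$ and stays in $\mathcal H_B$. With $\tilde F$ from Lemma 5,
$$\frac d{dt}\|\bar\pi_t-\tilde F\|^2=-2\langle\bar\pi_t-\pi^*,\bar\pi_t-\tilde F\rangle_{\mathcal D}\le-\|\bar\pi_t-\pi^*\|_{\mathcal D}^2+\|\tilde F-\pi^*\|_{\mathcal D}^2.$$
The training loss is non-increasing, so integration gives
$$\|\bar\pi_T-\tilde F\|^2+T\|\bar\pi_T-\pi^*\|^2_{\mathcal D}\le\|\tilde F\|^2+T\|\tilde F-\pi^*\|^2_{\mathcal D}\lesssim n\kappa^{1-k}.$$
Hence $\|\bar\pi_T\|\lesssim\sqrt n\,\kappa^{(1-k)/2}$ and $\|\bar\pi_T-\pi^*\|_{\mathcal D}\lesssim\kappa^r$. The residual is constant on each of at most $n$ equally large $B$-orbits, so it is $O(\kappa^r\sqrt n)$ at every data point. By Lemma 4, $\bar\pi_T$ varies by $O(\kappa^r\sqrt n)$ along each $G$-orbit. ∎

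### C.2 Proof of Theorem 3

Here $\sigma=r+1$, $2s=2r+3$ and $j=r+3$. Let $m_0=j$, and for $t\ge1$ set
$$m_t=m_{t-1}^{16(r+1)},\qquad\varepsilon_t=1/m_t,\qquad\eta_t=m_t^{-r-1/4}.$$
Let $Q_t=Q(\varepsilon_t,\eta_te_1)$, with tip $x^t$ and tip label $y_t\asymp m_t^{-r}$. The environment is given by $\mu=\sum_{t\ge1}2^{-t}\,\mathrm{Unif}(Q_t)$. For a fixed $t$, write $l=m_{t-1}$ and $m=m_t$, and define
$$A_t=C_l\times C_l\times C_l,\qquad B_t=C_l\times C_m\times C_m.$$
These groups form an increasing chain, and both have $\kappa\asymp1/l$. Below, $B$ denotes the one used for training.

*Building blocks.* Let $\beta$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. For $u\in(-\pi,\pi]$, put
$$U_i(\alpha,u)=y_i\,\beta(m_iu-1),\qquad U_i'=U_i\,\chi_{x^i,\varepsilon_i},$$
with the $B$-invariant cutoff from Lemma 5. Both functions equal $y_i$ at $x^i$ and vanish at all other base states. Their supports have volumes $O(\varepsilon_i)$ and $O(|B|\varepsilon_i^4)$. Lemma 3, applied to one function at a time, gives
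$$\|U_i\|\lesssim m_i,\qquad\|U_i'\|\lesssim(|B|/m_i)^{1/2}.$$

*Training on $A_t$.* The function $\sum_{i<t}U_i+\sum_{i\ge t}U_i'$ fits all labels and has norm $O(l)$. By Lemma 4, the error of $\bar\pi$ is $O(l^{1-\sigma})=O(\kappa^r)$ on $G+\bar S$. Lemmas 2 and 4 bound the noise as before.

*Training on $B_t$: the norm.* Define
$$U''(\alpha,u)=y_t\,\frac{\sin(l\alpha_1)}{\sin(l\eta_t)}\,\beta(lu).$$
This function is $B_t$-invariant and equals $y_t$ at $x^t$. It vanishes on all shafts and at all earlier tips. At a later tip, $|U''(x^i)|\lesssim m^{1/4}\eta_i\lesssim y_i$. Its amplitude is $O(m^{1/4}/l)$ and its support has volume $O(1/l)$, so Lemma 3 gives $\|U''\|\lesssim m^{1/4}l^{r}$. The function
$$\sum_{i<t}U_i+U''+\sum_{i>t}\Big(1-\frac{U''(x^i)}{y_i}\Big)U_i'$$
fits all labels. Hence $\|\bar\pi\|\lesssim m^{1/4}l^r$.

*Training on $B_t$: the error.* We have $\Lambda=l\mathbb Z\times m\mathbb Z\times m\mathbb Z$, $M=m$ and $V=lm$. Put $g=\bar\pi(\cdot,\varepsilon_t)$. By Lemma 6, $|g(0)|\lesssim m^{-r-1/4}l^r=o(y_t)$ as $t\to\infty$. Therefore
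$$\sum_{\xi\in\Lambda}\hat g(\xi)\,(e^{i\eta_t\xi_1}-1)=g(\eta_te_1)-g(0)=(1+o(1))\,y_t.\tag{9}$$

Let $K=l^{2r+1}$, which is less than $m^{3/4}$. We claim that
$$\sum_{\xi\in\Lambda,\ |\xi|>K}\min(1,\eta_t|\xi|)^2\,|\xi|^{-2r-2}\lesssim\eta_t^2/K.$$
For the frequencies on the first axis this is immediate. All others have $|\xi|\ge m$, and for $R\ge m$ there are $O(R^3/m^2)$ of them with $|\xi|\le R$. Their contribution is at most a constant times
$$m^{-2}\sum_{R=m,2m,4m,\dots}\min(1,\eta_tR)^2R^{1-2r}.$$
For $r=1$ this is $O(\eta_t/m^2)=O(\eta_t^2m^{-3/4})$. For $r\ge2$ it is $O(\eta_t^2m^{-3})$. This proves the claim.

By (5), the frequencies with $|\xi|>K$ contribute
$$O(\|\bar\pi\|\,\eta_tK^{-1/2})=O(m^{-r}l^{-1/2})=o(y_t)$$
to (9). The remaining non-zero frequencies lie on the first axis, so there are at most $2K$ of them. Each contributes at most $\eta_tK|\hat g(\xi)|\le\eta_tK\int|g-y_t|$. For large $t$, it follows that
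$$\int|g-y_t|\gtrsim\frac{y_t}{\eta_tK^2}\asymp\frac{m^{1/4}}{K^2}=l^2.$$
The tip $x^t$ has mass $2^{-t}/(j+1)\gtrsim1/l$. Thus $\mathcal E(\bar\pi)\gtrsim l\asymp1/\kappa$, and Lemma 2 completes the proof. ∎

### C.3 Proof of Theorem 4

Write $v=(u_2,\dots,u_q)$. The kernel treats all $d$ angles alike. We may therefore apply Appendix B.2 with $(\alpha,v)$ as the orientation, $u_1$ as the pose, and the subgroup $B'=C_l\times C_m^{q-1}$. In this reading, the group has dimension $q$, and
$$\lambda_1=l,\qquad M=m,\qquad V=lm^{q-2},\qquad\sigma=r+\tfrac{q-1}2,\qquad\xi^*=le_1.$$
The hook (7) has $r+q+1$ states, all with $v=0$. Let $\mu$ be uniform on it, and consider the resulting environment with the actual group $G=SO(2)$. The first claim is the upper bound of Theorem 1 with $k=1$.

The dataset $\mathcal D_{m'}$ is the orbit of the hook under $B''=C_l\times C_{m'}^{q-1}$. Its interpolant is $\bar\pi=\sum_aw_a\Theta_{B''}(\cdot,x_a)$. Since $B'\le B''$, we have $\bar\pi\in\mathcal H_{B'}$, and Lemma 7 gives $w_0=\|\bar\pi\|^2/y\gtrsim Vm^r$.

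On the test orbit of the tip, $v=0$ and $u_1=\varepsilon$. The shaft terms are even in $\alpha$, because $\hat\Theta$ is even in each coordinate. As in (8), the mean error on this orbit is at least
$$\int\bar\pi\,\sin(l\alpha)\,d\alpha=w_0\sin(l|\eta|)\sum_{\xi'\in m'\mathbb Z^{q-1}}A(l,\xi')\ \ge\ w_0\sin(l|\eta|)\,A(\xi^*)\ \gtrsim\ l^{-\sigma}\sqrt V.$$
The last expression equals $l^{-r}(m/l)^{(q-2)/2}$. The orbit has test probability $1/(r+q+1)$, and Lemma 2 applies. ∎

### C.4 Proof of Proposition 1

In this proof, constants may depend on $\Theta$ and $B$. The kernel is translation invariant, and its Fourier coefficients are non-negative and even in each coordinate. A Lipschitz feature map means that $\Theta(0,0)-\Theta(x,0)=O(|x|^2)$. By Fatou's lemma, $\sum_\zeta|\zeta|^2\hat\Theta(\zeta)<\infty$. Strict positive definiteness implies that $\Theta_B(\cdot,0)$ is not constant on the $G$-orbit of $0$. Hence $A(\xi^*)>0$ for some positive $\xi^*\in\Lambda$.

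Fix $\nu\in(0,1)$, and take the base states $(\nu\varepsilon,\varepsilon)$, $(0,0)$ and $(0,-\varepsilon)$. Their labels are $y=\sin\varepsilon$, $0$ and $0$. Consider the functional
$$\Delta f=f(\nu\varepsilon,\varepsilon)-2f(0,0)+f(0,-\varepsilon).$$
Its Fourier symbol divided by $\varepsilon$ is bounded by $|\xi|+2|\omega|$ and tends to $i\nu\xi$ as $\varepsilon\to0$. By dominated convergence, the norm of $\Delta$ on $\mathcal H_B$ is at most $C\nu\varepsilon$ for all small $\varepsilon$, with $C$ independent of $\nu$.

Since $\Delta\bar\pi=y$, the coefficient of the first state in $\bar\pi$ satisfies $w_0=\|\bar\pi\|^2/y\ge y/(C\nu\varepsilon)^2$. The argument for (8) now gives, for all small $\varepsilon$,
$$\mathcal E(\bar\pi)\ge\tfrac13\,w_0\,A(\xi^*)\sin(\xi^*\nu\varepsilon)\ge c/\nu,$$
with $c>0$ independent of $\nu$. Letting $\nu\to0$ proves the claim. ∎
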